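# A Short Complexity Proof for Quadratic Regularization Methods with Finite-Difference Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Grapiglia's complexity theorem for two nonmonotone quadratic regularization methods with finite-difference gradients. The objective is assumed to be bounded below with Lipschitz continuous gradient, and the matrices in the models are assumed to be bounded. For central differences, the Hessian is also assumed to be Lipschitz continuous. The theorem states that, in dimension $n$, at most $\mathcal{O}(n\epsilon^{-2})$ function evaluations are spent while the gradient norm stays above $\epsilon$. The proof rests on one inequality, valid for accepted and rejected trial steps alike. That inequality bounds the regularization parameter and then yields a telescoping bound on the squared gradient norms. The constants are no larger than the original ones, once the subproblem tolerance missing from the original forward-difference bounds is restored. An example shows that this tolerance cannot be left out.

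**Keywords:** Derivative-Free Optimization; Quadratic Regularization; Finite Differences; Evaluation Complexity

## 1 Introduction

The problem of interest is

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

where $f$ is smooth, possibly nonconvex, and accessible only through its values. The cost of a method for (1) is measured by the number of values it requests before reaching an iterate $x_k$ with

$$\|\nabla f(x_k)\|\le\epsilon. \tag{2}$$

For objectives that are bounded below and have Lipschitz gradient, bounds of $\mathcal{O}(n^2\epsilon^{-2})$ are due to Vicente [12] for direct search, and to Garmanjani, Júdice and Vicente [1] for trust-region methods. Nesterov and Spokoiny [9] reached $\mathcal{O}(n\epsilon^{-2})$ with a randomized method and a guarantee in expectation.

Grapiglia [2] proved a deterministic bound of $\mathcal{O}(n\epsilon^{-2})$ for two quadratic regularization methods. They tie the finite-difference interval to the length of the previous step and use a nonmonotone acceptance test, a technique of Grapiglia, Gonçalves and Silva [4]. The same order was later obtained by Grapiglia [3], by Taminiau, Massart and Grapiglia [11], and by Lapucci, Sciandrone and Trasatti [5]. These later bounds concern other algorithms, whose intervals are chosen using $\epsilon$, and they do not cover the methods of [2].

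The analysis in [2] has three separate ingredients. A descent estimate, derived from the decrease of the model, shows that large regularization parameters are accepted. A second estimate bounds the gradient at the new point by two consecutive step lengths. A lemma on sequences, taken from [4], then locates two consecutive steps that are both short.

In the present paper, these three ingredients are replaced by one inequality, obtained by expanding $\|\nabla f(x)+\sigma s\|^2$ for a trial step $s$ with regularization parameter $\sigma$. It relates the gradient at the *current* point to the margin by which $s$ passes or fails the acceptance test. Under the assumptions of [2], it gives a uniform bound on $\sum_k\|\nabla f(x_k)\|^2$, from which the complexity bounds follow. Neither the decrease of the model nor the positive semidefiniteness of its matrix is used.

The tools are familiar. Combining the descent inequality with an expanded square is standard for inexact gradient steps; see Li, Bao, Zhang and Richtárik [6]. Telescoping the objective plus a multiple of the last squared step is standard for inertial methods; see Ochs, Chen, Brox and Pock [10]. Rejected trials are counted by the usual doubling argument, as in [2] and in Nesterov and Polyak [8]. The contribution is to express the expanded square through the acceptance margin, so that a single estimate does both jobs.

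Section 2 proves the inequality. Sections 3 and 4 apply it to forward and central differences, and Section 5 compares the constants with those of [2]. Numbering and constants quoted from [2] refer to the preprint of November 1, 2021.

## 2 Auxiliary Results

Norms are Euclidean for vectors and spectral for matrices. Two assumptions on the objective are used throughout:

**A1.** $\|\nabla f(y)-\nabla f(x)\|\le L_1\|y-x\|$ for all $x,y\in\mathbb{R}^n$.

**A2.** $f\ge f_{low}$ on $\mathbb{R}^n$ for some $f_{low}\in\mathbb{R}$.

Assumption A1 enters only through the Taylor estimate [7, Lemma 1.2.3]

$$|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le\frac{L_1}{2}\|v\|^2,\qquad x,v\in\mathbb{R}^n. \tag{3}$$

In the following lemma, $s$ stands for a trial step, $r$ for the length of the previous step, and $a$ for the margin in the acceptance test.

**Lemma 2.1.** *Assume A1. Let $L\ge L_1$, $\sigma\ge\sigma_1>0$, $r,\theta\ge0$, and let $B\in\mathbb{R}^{n\times n}$ with $\|B\|\le M$. Let $x,g,s\in\mathbb{R}^n$ satisfy*

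$$\|\nabla f(x)-g\|\le\frac{L\sigma_1}{4\sigma}\,r\qquad\text{and}\qquad\|g+Bs+\sigma s\|\le\theta\|s\|. \tag{4}$$

*Put $c=2L+M+\theta$ and*

$$a=f(x)-f(x+s)-\frac{\sigma}{4}\|s\|^2+\frac{\sigma_1}{4}r^2,\qquad \rho=\Big(\|s\|^2+\frac{\sigma_1}{\sigma}r^2\Big)^{1/2}.$$

*Then*

$$\|\nabla f(x)\|^2\le 2\sigma a+\Big(c^2-\frac{\sigma^2}{4}\Big)\rho^2. \tag{5}$$

*Proof.* Both $\|s\|$ and $\sigma_1r/\sigma$ are at most $\rho$. Hence (4) and the triangle inequality give $\|\nabla f(x)+\sigma s\|\le(L+M+\theta)\rho$. Expanding the square and using (3), we obtain

$$\begin{aligned}
\|\nabla f(x)\|^2&\le(L+M+\theta)^2\rho^2-2\sigma\langle\nabla f(x),s\rangle-\sigma^2\|s\|^2\\
&\le\big[(L+M+\theta)^2+\sigma L\big]\rho^2+2\sigma\big[f(x)-f(x+s)\big]-\sigma^2\|s\|^2\\
&=\Big[(L+M+\theta)^2+\sigma L-\frac{\sigma^2}{2}\Big]\rho^2+2\sigma a.
\end{aligned}$$

Since $\sigma L\le L^2+\sigma^2/4$ and $(L+M+\theta)^2+L^2\le c^2$, this gives (5). □

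## 3 Method based on Forward Finite-Differences

The method below is Algorithm 1 of [2]. The quantity $2^i\sigma_k$ of that paper is written $\sigma$, and its constant $\kappa_g=\sigma_1/4$ has been substituted.

> **Algorithm 1.** Quadratic regularization with forward differences
>
> **Step 0.** Choose $x_0\ne x_1$ in $\mathbb{R}^n$, $\sigma_1>0$ and $\theta\ge0$. Set $k:=1$.
>
> **Step 1.** Choose a symmetric positive semidefinite matrix $B_k$ and put $r_k=\|x_k-x_{k-1}\|$. Let $\sigma$ be the first of $\sigma_k,2\sigma_k,4\sigma_k,\dots$ that is at least $2\sigma_1$.
>
> **Step 1.1.** Compute $g\in\mathbb{R}^n$ from
> $$h=\frac{\sigma_1r_k}{2\sqrt n\,\sigma},\qquad g_j=\frac{f(x_k+he_j)-f(x_k)}{h},\quad j=1,\dots,n. \tag{6}$$
>
> **Step 1.2.** Find $s\in\mathbb{R}^n$ with
> $$\langle g,s\rangle+\frac12\langle B_ks,s\rangle+\frac\sigma2\|s\|^2\le0\qquad\text{and}\qquad\|g+B_ks+\sigma s\|\le\theta\|s\|. \tag{7}$$
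>
> **Step 1.3.** If
> $$f(x_k)-f(x_k+s)\ge\frac\sigma4\|s\|^2-\frac{\sigma_1}{4}r_k^2, \tag{8}$$
> go to Step 2. If not, double $\sigma$ and return to Step 1.1.
>
> **Step 2.** Set $x_{k+1}=x_k+s$, $\sigma_{k+1}=\sigma/2$ and $k:=k+1$. Return to Step 1.

**Remark 3.1.** Formula (6) requires $r_k>0$, so a run cannot be continued after a zero step. As in [2], the results concern the iterates that are actually generated.

The matrices are required to be bounded:

**A3.** $\|B_k\|\le M$ for all $k$.

In this section $L=L_1$, and

$$c=2L+M+\theta,\qquad C=c+\sigma_1,\qquad\Delta=f(x_1)-f_{low}. \tag{9}$$

One pass through Steps 1.1–1.3 is called a *trial*. By (3) with $v=he_j$, each component of $\nabla f(x_k)-g$ is at most $Lh/2$ in absolute value. Therefore

$$\|\nabla f(x_k)-g\|\le\frac{L\sigma_1}{4\sigma}\,r_k. \tag{10}$$

So Lemma 2.1 applies to every trial, with $x=x_k$, $r=r_k$ and $B=B_k$, and the test (8) reads $a\ge0$. The first use of (5) is to bound $\sigma$.

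**Lemma 3.2.** *Under A1 and A3, every trial has $2\sigma_1\le\sigma\le2\sigma_1+4c$. In particular, each iteration has finitely many trials.*

*Proof.* The first trial has $\sigma=2\sigma_1$, and no trial has a smaller value. After an acceptance, the next trial uses $\sigma/2$ or $\sigma$. After a rejection it uses $2\sigma$. But a rejection means $a<0$, and then (5) forces $\sigma<2c$. □

The second use of (5) gives the main theorem.

**Theorem 3.3.** *Assume A1–A3. If Algorithm 1 completes $m$ iterations, then*

$$\sum_{k=1}^m\|\nabla f(x_k)\|^2\le C^2\Big[\frac{6\Delta}{\sigma_1}+2\|x_1-x_0\|^2\Big]. \tag{11}$$

*In particular, if it generates $x_1,\dots,x_T$ with $\|\nabla f(x_k)\|>\epsilon>0$ for $k=1,\dots,T$, then*

$$T\le1+C^2\Big[\frac{6\Delta}{\sigma_1}+2\|x_1-x_0\|^2\Big]\epsilon^{-2}. \tag{12}$$

*Proof.* Take the accepted trial of iteration $k$, so that $\|s\|=r_{k+1}$. Since $\sigma\ge2\sigma_1$,

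$$0\le a\le f(x_k)-f(x_{k+1})-\frac{\sigma_1}{2}r_{k+1}^2+\frac{\sigma_1}{4}r_k^2,\qquad\rho^2\le r_{k+1}^2+\frac12r_k^2.$$

Lemma 3.2 gives $\sigma\sigma_1\le2\sigma_1^2+4c\sigma_1\le3C^2$. Hence, by (5),

$$\frac{\|\nabla f(x_k)\|^2}{C^2}\le\frac{6a}{\sigma_1}+\rho^2\le\frac{6}{\sigma_1}\big[f(x_k)-f(x_{k+1})\big]+2\big(r_k^2-r_{k+1}^2\big).$$

Summing over $k=1,\dots,m$ and using A2 proves (11). The choice $m=T-1$ gives (12). □

The evaluation bound follows by counting trials.

**Corollary 3.4.** *Assume A1–A3. Suppose that Algorithm 1 completes $m\ge1$ iterations and that $\|\nabla f(x_k)\|>\epsilon>0$ for $k=1,\dots,m$. Then the number $FE$ of function evaluations in these iterations satisfies*

$$FE\le2(n+2)\,C^2\Big[\frac{7\Delta}{\sigma_1}+2\|x_1-x_0\|^2\Big]\epsilon^{-2}. \tag{13}$$

*In particular, (13) bounds the cost of generating the first $x_k$, $k\ge1$, that satisfies (2).*

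*Proof.* Let $N$ be the number of trials in these iterations. Before the last one, $\sigma$ has been doubled $N-m$ times and halved at most $m-1$ times. Lemma 3.2 then gives $2\sigma_1\cdot2^{N-2m+1}\le4C$, and so

$$N\le2m+\log_2(C/\sigma_1)\le2m+C/\sigma_1.$$

By (11), $m\le C^2[6\Delta/\sigma_1+2r_1^2]\epsilon^{-2}$. Since $C\ge L_1$, inequality (3) with $x=x_1$ and $v=-\nabla f(x_1)/C$ gives $\Delta\ge\epsilon^2/(2C)$. Thus $C/\sigma_1\le2C^2(\Delta/\sigma_1)\epsilon^{-2}$. Each trial costs at most $n+2$ evaluations, and (13) follows. □

## 4 Method based on Central Finite-Differences

The second method of [2] needs one more assumption:

**A4.** $f$ is twice differentiable and $\|\nabla^2f(y)-\nabla^2f(x)\|\le L_2\|y-x\|$ for all $x,y\in\mathbb{R}^n$.

The corresponding Taylor estimate [7, Lemma 1.2.4] is

$$\Big|f(x+v)-f(x)-\langle\nabla f(x),v\rangle-\frac12\langle\nabla^2f(x)v,v\rangle\Big|\le\frac{L_2}{6}\|v\|^3,\qquad x,v\in\mathbb{R}^n. \tag{14}$$

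> **Algorithm 2.** Quadratic regularization with central differences
>
> Run Algorithm 1 with (6) replaced by
> $$h=\Big(\frac{3\sigma_1r_k}{2\sqrt n\,\sigma}\Big)^{1/2},\qquad g_j=\frac{f(x_k+he_j)-f(x_k-he_j)}{2h},\quad j=1,\dots,n.$$

**Theorem 4.1.** *Assume A1–A4 and take $L=\max\{L_1,L_2\}$ in (9). Then Theorem 3.3 and Corollary 3.4 hold for Algorithm 2, with the factor $2(n+2)$ in (13) replaced by $4(n+1)$.*

*Proof.* Applying (14) with $v=\pm he_j$ and subtracting shows that each component of $\nabla f(x_k)-g$ is at most $Lh^2/6$ in absolute value. Since $\sqrt n\,Lh^2/6=L\sigma_1r_k/(4\sigma)$, inequality (10) holds again. Section 3 used the formula for $g$ only through (10) and through the cost of a trial, which is now at most $2(n+1)$. □

## 5 Comparison with the Original Bounds

The proofs are complete, and it remains to check that they recover the statements of [2]. Put $W=8\Delta/\sigma_1+2\|x_1-x_0\|^2$. The bounds of [2] have the form

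$$T\le3+K^2W\epsilon^{-2},\qquad FE\le2q\,(3+K^2W)\,\epsilon^{-2}+q\ell.$$

Here $\ell\ge0$ is a logarithmic term independent of $\theta$, and $q$ is $n+2$ for Algorithm 1 and $2(n+1)$ for Algorithm 2. Each of these bounds follows from the results above whenever $C\le K$.

| Statement in [2] | Method | Printed constant $K$ | $C\le K$ holds |
|---|---|---|---|
| Theorem 3.3 | forward | $4L_1+3M+\sigma_1$ | for $\theta\le2L_1+2M$ |
| Corollary 3.4 | forward | $3L_1+2M+\sigma_1$ | for $\theta\le L_1+M$ |
| Theorem 4.3, Corollary 4.4 | central | $3L_1+3L_2+3M+\sigma_1+\theta$ | for all $\theta\ge0$ |

In the first two rows, $C\le K+\theta$ for all $\theta\ge0$. So the forward-difference bounds hold without restriction once $\theta$ is added to $K$, as it already is in the central case. The tolerance $\theta$ is present in inequality (33) of [2] and is lost in the last lines of that proof. Without it, both bounds are false for large $\theta$.

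**Example 5.1.** Let $n=1$, $f(x)=x^2/2$, $B_k=0$, $\sigma_1=4$ and $\epsilon=1/2$. For an integer $p\ge4$, put $\delta=1/(2p)$, $\theta=1/\delta$ and $x_k=1-k\delta$ for $k=0,\dots,p$.

These points form a run of Algorithm 1. Indeed, for $1\le k<p$, the trial with $\sigma=8$ has $h=\delta/4$ and $g=x_k+\delta/8\in[1/2,1]$. The step $s=-\delta$ satisfies (7), because $\delta(4\delta-g)\le0$ and $|g-8\delta|\le1=\theta\delta$. It satisfies (8), because $f(x_k)-f(x_{k+1})\ge\delta/2\ge\delta^2$. The next iteration then starts with $\sigma=8$ again.

The first iterate satisfying (2) is $x_p$, and $p$ is arbitrary. However, with $L_1=1$ and $M=f_{low}=0$, the printed forward-difference bounds stay bounded as $p\to\infty$.

## 6 Conclusion

The iteration and evaluation bounds of [2] were derived from the single inequality (5), under A1–A3 for forward differences and A1–A4 for central differences, with the necessary dependence on $\theta$ made explicit. At a rejected trial, (5) bounds the regularization parameter. At an accepted trial, it bounds the squared gradient norm by a multiple of the decrease of $f(x_k)+\frac{\sigma_1}{3}\|x_k-x_{k-1}\|^2$. Under the same assumptions, (11) also shows that $\nabla f(x_k)\to0$ along every infinite run. The first condition in (7) and the symmetry and semidefiniteness of $B_k$ were never used, so the bounds remain valid without them.
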